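# Local Topological Expressivity of ReLU Neural Networks: A Szemerédi–Trotter Theorem for Decision Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergen and Grillo measure the expressivity of a ReLU architecture by the Betti numbers of its decision regions, and ask what finer invariants can add. For fixed input dimension and depth, the largest Betti numbers depend, up to constants, only on the product of the layer widths. We show that homeomorphism types detect the individual widths and their order. For every architecture without very narrow layers, we determine up to constant factors how many singularities with a large local Betti number a decision region can have. The answer is a formula of Szemerédi–Trotter type that changes regime at every layer. Between any two depths, it gives a separation polynomially stronger than any obtained by comparing maximal Betti numbers or numbers of linear regions. It also shows that an architecture can be deeper and wider than another, have more parameters and larger Betti numbers, and still fail to reproduce the other's decision regions up to homeomorphism.

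## 1 Introduction

Choosing an architecture means choosing how many layers to use and how to distribute neurons among them. For a classifier, these choices limit the shapes that its classes can take. Topological limits are especially robust, since they persist under every homeomorphic change of the input coordinates.

A ReLU network of *architecture* $A=(d,n_1,\dots,n_L,1)$ has $d$ inputs, $L$ hidden layers of widths $n_1,\dots,n_L$, and one affine output. We write $\mathcal F_A$ for the set of functions it can compute. The *decision region* of $F\in\mathcal F_A$ is $X_F=F^{-1}((-\infty,0])$. Throughout, $d\ge2$ is fixed.

Ergen and Grillo [6] showed that the Betti numbers of $X_F$ can be exponential in the depth, but are polynomial in the width at fixed depth. Their method has a natural ceiling. If $M=M_A=n_1\cdots n_L$ and no layer is very narrow, then the maximum of each Betti number has order $M^d$ (Proposition 15). The same holds for the number of linear regions [12, 16]. Neither maximum distinguishes architectures with the same product.

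To get past this ceiling, we look at the topology of $X_F$ near individual points.

**Definition 1.** The *$j$-th local Betti number* of a space $X$ at $x$ is $\beta_j(X,x)=\operatorname{rank}H_j(X,X\setminus\{x\})$. For $t\ge1$, let $\nu_j(F,t)$ be the number of connected components of
$$\{x\in X_F:\beta_j(X_F,x)\ge t\}.$$
The *local topological expressivity* of $A$ is $\nu_j(A,t)=\max_{F\in\mathcal F_A}\nu_j(F,t)$.

For example, $\beta_1(X,x)=t$ if $t+1$ branches of $X$ meet only at $x$, like the petals of a flower. The number $\nu_j(F,t)$ depends only on the homeomorphism type of $X_F$.

### 1.1 Main Results

The *tail products* of $A$ are $s_\ell=n_{\ell+1}\cdots n_L$ for $0\le\ell\le L$, so $s_0=M$ and $s_L=1$. For real $k\ge1$, put
$$\delta_A(k)=\min_{0\le\ell\le L}\max\Big\{\frac{k}{s_\ell},\frac{s_\ell}{k}\Big\},\qquad \Phi_A(k)=\frac{(M/k)^d}{\delta_A(k)}.$$
Thus $\delta_A(k)$ is the factor by which $k$ misses the nearest tail product. The lower bound in Theorem 9 and the upper bound in Theorem 14 match.

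**Corollary 2.** *Fix $d$ and $L$. If all hidden widths are at least $16d$, then for $1\le j\le d-1$ and $1\le k\le M/(8(4d)^L)$,*
$$\nu_j(A,k^{d-1})\in\Theta\left(\frac{(M/k)^d}{\delta_A(k)}\right).$$

For one hidden layer of width $n$ in the plane, this is the Szemerédi–Trotter quantity $n^2/k^3+n/k$. In general, the value $(M/k)^d$ is reached exactly when $k$ is comparable to a tail product.

We say that an architecture $B$ *simulates* $A$ if they have the same input dimension and every decision region of $A$ is homeomorphic to a decision region of $B$. The homeomorphism need not extend to $\mathbb R^d$.

**Corollary 3.** *Let $A$ and $B$ have at most $L$ hidden layers, and let all hidden widths of $A$ be at least $16d$. If $B$ simulates $A$, then every tail product $s$ of $A$ satisfies*
$$\delta_B(s)\le C^L\,(M_B/M_A)^d,$$
*where $C$ depends only on $d$.*

*In particular, let $A_n$ and $B_n$ have hidden widths $n^{a_i+o(1)}$ and $n^{b_i+o(1)}$, where $\mathbf a$ and $\mathbf b$ are fixed positive vectors with equal sums. If $B_n$ simulates $A_n$ for infinitely many $n$, then $\mathbf a$ arises from $\mathbf b$ by adding up blocks of consecutive entries. If the depths also agree, then $\mathbf a=\mathbf b$.*

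Here are two instances, both for large $n$.

- Neither of $(d,n,n^2,1)$ and $(d,n^2,n,1)$ simulates the other, even after being widened by a constant factor.
- The architecture $(2,n,n^{12},n,1)$ does not simulate $(2,n^6,n^6,1)$. Yet it is deeper and wider, has more parameters, and reaches Betti numbers of order $n^{28}$ rather than $n^{24}$.

We also obtain a separation between any two depths.

**Corollary 4.** *Fix $L'>L\ge1$ and let $n\ge16d$. If $L$ hidden layers of width $w$ simulate $L'$ hidden layers of width $n$, then*
$$w\in\Omega\Big(n^{\frac{2dL'-1}{2dL-1}}\Big).$$

Comparing maximal Betti numbers gives only the strictly smaller exponent $L'/L$. For $d=2$ and $L=1$, the exponent rises from $L'$ to $(4L'-1)/3$.

### 1.2 Related Work

#### 1.2.1 Topology and Neural Networks

Bianchini and Scarselli [3] introduced Betti numbers as a complexity measure for decision regions, and Naitzat et al. [13] tracked them through trained networks. Ren and Lim [14] use linking to obstruct narrow networks.

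The local viewpoint closest to ours is that of Grigsby, Lindsey and Masden [8]. They define a local homological complexity through the relative homology of sublevel sets, and show that it can be arbitrarily large. Corollary 2 gives the sharp trade-off between the size and the number of singularities for a given architecture.

#### 1.2.2 Expressivity of (ReLU) Neural Networks

Our construction uses the folding maps of Montúfar et al. [12] and Telgarsky [18], as does [6]. Two hidden layers of unrestricted width represent every continuous piecewise linear function [4, 19], so separations beyond that depth must involve the width.

Safran [15] proves an exponential depth hierarchy for approximating functions by placing copies of a hard function in general position. Grillo and Montúfar [9] study the identifiability of parameters and depth from the computed function. Both works use geometric information that a homeomorphism can destroy.

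#### 1.2.3 Incidence Geometry

We rely on theorems of Szemerédi and Trotter [17], Beck [2], and Elekes and Tóth [5]. Proposition 12 extends a bound of Agarwal and Aronov [1] from vertex–hyperplane incidences to full chains of flats. Its proof passes to a nondegenerate flat, a device that also appears in Lund [10]. The grid in Lemma 8 is a product version of Elekes's extremal point–line configuration [20].

### 1.3 Notation and Definitions

We write $[n]=\{1,\dots,n\}$. The letter $C$ and the symbols $\lesssim,\gtrsim$ stand for constants that depend only on $d$ and may change between occurrences.

Multiplying $k$ by $\lambda\ge1$ changes $\delta_A(k)$ by a factor of at most $\lambda$. If $s_\ell\le k\le s_{\ell-1}$, put $P=n_1\cdots n_{\ell-1}$, $n=n_\ell$ and $r=k/s_\ell$. Then $\delta_A(k)=\min\{r,n/r\}$, and so
$$\Phi_A(k)=P^d\max\Big\{\frac{n^d}{r^{d+1}},\frac{n^{d-1}}{r^{d-1}}\Big\}.\tag{1}$$

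Sections 2–5 give the statements and the ideas behind them. Complete proofs are in the appendix.

## 2 Lower Bound

The late layers of our network build one complicated cone, and the early layers copy it. One layer in between contributes to both tasks, which causes the loss $\delta_A(k)$.

For even $m\ge2$, define the homogeneous zigzag
$$Z_m(u,y)=\min_{a\in\{1,3,\dots,m-1\}}|mu-ay|,\qquad Z_m(u)=Z_m(u,1).$$
The function $Z_m(u)$ maps each interval $[(i-1)/m,i/m]$, $i\in[m]$, affinely onto $[0,1]$. For $(z,y)\in\mathbb R^{d-1}\times\mathbb R$, put
$$\zeta_m(z,y)=\big(Z_m(z_1,y),\dots,Z_m(z_{d-1},y),\,y\big).$$

**Lemma 5.** *For all $u,y\in\mathbb R$,*
$$Z_m(u,y)=\sum_{a=1}^{m-1}(-1)^{a-1}|mu-ay|-\Big(\frac m2-1\Big)|y|.\tag{2}$$
*For $y\ge0$ we have $Z_{m'}(Z_m(u,y),y)=Z_{mm'}(u,y)$. Both $\zeta_m$ and $x\mapsto(Z_m(x_1),\dots,Z_m(x_d))$ are computed by one hidden layer of width at most $2dm$.*

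A sublevel set of a sum of zigzags is a thickened skeleton of a cubical grid.

**Lemma 6.** *Let $0\le i<e$ be integers and let $K\ge4$ be even. Then*
$$Y_{e,i,K}=\Big\{u\in\mathbb R^e:\sum_{h=1}^eZ_K(u_h)\le i+\tfrac12\Big\}$$
*is an $e$-manifold with boundary, and its $i$-th reduced Betti number is at least $(K/2-1)^e$.*

Homogeneous zigzags produce the cone over this set. Let $g_j(z,y)=z_1+\dots+z_{d-1}-(j-\frac12)y$.

**Lemma 7.** *Let $j\in[d-1]$ and $G=g_j\circ\zeta_{m_q}\circ\dots\circ\zeta_{m_1}$, where $K=m_1\cdots m_q\ge4$. Then $\beta_j(X_G,0)\ge(K/2-1)^{d-1}$, and $\beta_j(X_G,x)=0$ for all other $x\in X_G$.*

The middle layer reproduces $\zeta_m$ near every point of a grid. We choose the grid so that its points share many hyperplanes.

**Lemma 8.** *Let $m\ge2$ be even, let $Q\ge1$ be an integer, and let $\Lambda=[Q]^{d-1}\times[\lceil Q/m\rceil]$. One hidden layer of width at most $4dmQ$ computes a map $\Psi\colon\mathbb R^d\to\mathbb R^d$ such that*
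$$\Psi(p+(z,y))=\zeta_m(z/m,y)$$
*for every $p\in\Lambda$ and all sufficiently small $(z,y)$.*

Composing these parts gives the lower bound.

**Theorem 9.** *If all hidden widths are at least $16d$, $j\in[d-1]$ and $1\le k\le M/(8(4d)^L)$, then*
$$\nu_j(A,k^{d-1})\ge C^{-L}\Phi_A(k).$$

## 3 Rich Vertices of Hyperplane Arrangements

We now prove the incidence bound that makes the loss in the middle layer unavoidable.

Consider $n$ distinct hyperplanes in $\mathbb R^d$. A *flat* is a nonempty intersection of one or more of them. Its *rank* is its codimension, and flats of rank $d$ are *vertices*. Let $\mu(E)$ be the number of hyperplanes containing the flat $E$.

A *basis* at a vertex $v$ is a set of $d$ hyperplanes with intersection $\{v\}$. A *chain* at $v$ is a sequence of flats $E_1\supset\dots\supset E_d=\{v\}$ with $E_i$ of rank $i$. Let $c(v)$ be the number of chains at $v$.

**Lemma 10.** *For every hyperplane $H$ of the arrangement through $v$, the number $c(v)$ is at most $d!$ times the number of bases at $v$ that contain $H$. Consequently,*
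$$c(v)\lesssim\mu(v)^{d-1},\qquad \sum_{v\in H}c(v)\lesssim n^{d-1},\qquad\sum_vc(v)\lesssim n^d.$$

Let $\alpha=\alpha(d)\in(0,1)$ be the constant from Appendix A.2. A flat $E$ is *spread* if $\mu(E')\le\alpha\mu(E)$ for every flat $E'\supsetneq E$. The classical incidence theorems apply to such flats.

**Lemma 11.** *For $a\in[d]$ and $\kappa>0$, the spread flats $E$ of rank $a$ with $\mu(E)\ge\kappa$ satisfy*
$$\sum_E\mu(E)^{a-1}\lesssim n^a/\kappa^2+n^{a-1}.$$

The vertices arising in a network need not be spread. We remove this hypothesis by charging each vertex to a spread flat through it.

**Proposition 12.** *For every $\kappa>0$,*
$$\sum_{v:\ \mu(v)\ge\kappa}c(v)\lesssim n^d/\kappa^2+n^{d-1}.$$

## 4 Upper Bound

A *dissection* of a $d$-simplex is a decomposition into finitely many $d$-simplices with disjoint interiors. The next lemma describes the effect of one layer.

**Lemma 13.** *Let $\Delta$ be a $d$-simplex, let $\mathcal H$ be a set of at most $n$ hyperplanes, where $n\ge1$, and let $S\subset\mathbb R^d$ be finite. Put $N_\Delta=|S\cap\operatorname{int}\Delta|$. There is a dissection of $\Delta$ into simplices whose interiors avoid $\mathcal H$, such that:*

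1. *there are at most $Cn^d$ simplices;*
2. *at most $Cn^{d-1}$ of them meet $\partial\Delta$;*
3. *for every $\kappa>0$, at most $C(n^d/\kappa^2+n^{d-1}+N_\Delta\kappa^{d-1})$ of them meet $S$.*

**Theorem 14.** *For every architecture $A$, every $j\in[d-1]$ and every $k\ge1$,*
$$\nu_j(A,k^{d-1})\le C^L\Phi_A(k).$$

The proof dissects the input space layer by layer. Each singular point must lie in $\gtrsim k^{d-1}$ of the final simplices. To count these simplices, choose $\ell$ with $s_\ell\le k\le s_{\ell-1}$. We apply part 1 of Lemma 13 before layer $\ell$, part 3 at layer $\ell$, and part 2 afterwards.

## 5 Comparison with Global Betti Numbers

The same tools give the order of the ordinary Betti numbers. This elementary sharpening of [6] is the baseline used in the introduction.

**Proposition 15.** *If all hidden widths are at least $16d$ and $0\le j\le d-1$, then*
$$C^{-L}M^d\le\max_{F\in\mathcal F_A}\beta_j(X_F)\le C^LM^d.$$

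A simple planar space already shows the difference between the two measures. A *flower with $n$ petals* is a union of $n$ closed disks that share one boundary point and are otherwise disjoint.

**Proposition 16.** *Let $n\ge2$ be even. A disjoint union of $n^2$ flowers with $n$ petals is a decision region of a network on $\mathbb R^2$ with two hidden layers of width $O(n)$. A network on $\mathbb R^2$ with one hidden layer and a homeomorphic decision region has width $\Omega(n^{5/2})$.*

By Proposition 15, one hidden layer of width $O(n^2)$ already reaches each maximal Betti number of this two-layer architecture.

## 6 Conclusion, Limitations and Outlook

Local homology gives stronger separations than the Betti numbers of [6], and it recovers the layer structure that their maxima miss. For the invariants $\nu_j$, our bounds are optimal up to factors $C^L$.

There are two limitations. First, our singular points can be destroyed by an arbitrarily small change of the output bias, so the examples are not stable under perturbation. Second, we compare only architectures with the same input dimension.

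We do not know whether an invariant of stable decision regions can detect the individual widths. We also do not know whether the block condition in Corollary 3 is sufficient for simulation up to factors $n^{o(1)}$ in the widths, or whether other invariants improve Corollary 4.

## References

1. P. K. Agarwal, B. Aronov. Counting facets and incidences. *Discrete Comput. Geom.* 7 (1992), 359–369.
2. J. Beck. On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry. *Combinatorica* 3 (1983), 281–297.
3. M. Bianchini, F. Scarselli. On the complexity of neural network classifiers. *IEEE Trans. Neural Netw. Learn. Syst.* 25 (2014).
4. F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.
5. G. Elekes, C. D. Tóth. Incidences of not-too-degenerate hyperplanes. *SoCG* 2005, 16–21.
6. E. Ergen, M. Grillo. Topological expressivity of ReLU neural networks. *COLT* 2024. arXiv:2310.11130.
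7. J. E. Grigsby, K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. arXiv:2008.09052.
8. J. E. Grigsby, K. Lindsey, M. Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062.
9. M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
10. B. Lund. Two theorems on point-flat incidences. arXiv:1708.00039.
11. B. Lund, G. Purdy, J. Smith. A bichromatic incidence bound and an application. arXiv:1006.3878.
12. G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS* 2014.
13. G. Naitzat, A. Zhitnikov, L.-H. Lim. Topology of deep neural networks. *JMLR* 21 (2020).
14. J. Ren, L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856.
15. I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
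16. T. Serra, C. Tjandraatmadja, S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML* 2018.
17. E. Szemerédi, W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica* 3 (1983), 381–392.
18. M. Telgarsky. Benefits of depth in neural networks. *COLT* 2016.
19. J. P. Zimmermann. Two hidden layer suffice: the caterpillar net. arXiv:2610.26795.
20. G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and his Mathematics II*, 241–290.

## Appendix A. Mathematical Background

### A.1 Polyhedral Geometry and Topology

For a network computing $F$, record at each point the signs of the preactivations of all neurons, including the output neuron. We call the nonempty sets on which this sign vector is constant the *open cells* of the network.

These sets are the relative interiors of the cells of a finite polyhedral complex covering $\mathbb R^d$. This follows by induction over the neurons, since each preactivation is continuous and is affine on the cells defined by the earlier ones. The complex is the canonical polyhedral complex of [7], refined by the sign of $F$. The set $X_F$ is a subcomplex.

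**Lemma 17.** *For $x\in X_F$, the number $\beta_j(X_F,x)$ depends only on the open cell containing $x$. It is at most the number of open cells whose closure contains $x$.*

*Proof.* In a small closed ball $U$ around $x$, the set $X_F$ coincides with its tangent cone at $x$. Up to translation, this cone depends only on the open cell containing $x$. By excision and radial retraction, the local homology is the reduced homology of $(X_F\cap U)/(X_F\cap\partial U)$. This quotient is a CW complex with a base point and one further cell for each open cell of $X_F$ whose closure contains $x$. ∎

### A.2 Incidence Geometry

We state two known results in projectively dual form.

**Theorem 18.** *For each $a\ge2$ there are $\alpha_a\in(0,1)$ and $\gamma_a,C_a>0$ with the following property. Given $n$ distinct hyperplanes in $\mathbb R^a$, let $V$ be the set of vertices $v$ such that no line through $v$ lies in more than $\alpha_a\mu(v)$ of the hyperplanes. Then:*

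1. *for $r\ge1$, at most $C_a(n^a/r^{a+1}+n^{a-1}/r^{a-1})$ vertices $v\in V$ have $\mu(v)\ge r$;*
2. *every $v\in V$ lies on at least $\gamma_a\mu(v)^{a-1}$ flats of rank $a-1$.*

Part 1 is due to Szemerédi and Trotter [17] for $a=2$ and to Elekes and Tóth [5] for $a\ge3$; see [10, Theorems 1–3]. Part 2 is trivial for $a=2$. For $a\ge3$ it is Beck's theorem [2], as stated in [11, Lemma 17], applied to the normals of the hyperplanes through $v$ in projective $(a-1)$-space.

We set $\alpha=\min_{2\le a\le d}\alpha_a$.

## Appendix B. Lower Bound

### B.1 Proof of Lemma 5

For $y=1$, both sides of (2) vanish at $u=1/m$. Both have breakpoints $1/m,\dots,(m-1)/m$ and successive slopes $-m,m,\dots,-m,m$, so they agree. Scaling $(u,y)$ by $\lambda\in\mathbb R$ multiplies both sides by $|\lambda|$. This proves (2) for $y\ne0$, and continuity gives $y=0$.

The composition $Z_{m'}\circ Z_m$ takes the value $1$ at $0$ and maps each interval $[(i-1)/(mm'),i/(mm')]$ affinely onto $[0,1]$. Outside $[0,1]$ it equals $1+mm'\operatorname{dist}(u,[0,1])$. Hence it is $Z_{mm'}$. Homogeneity and continuity extend this identity to all $y\ge0$.

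Each absolute value in (2) uses two neurons, and the two neurons for $|y|$ also provide $y$. The two maps therefore use at most $2(d-1)(m-1)+2$ and $2d(m-1)$ neurons, respectively. ∎

### B.2 Proof of Lemma 6

Use the coordinates $w=Ku$ and put $O=\{1,3,\dots,K-1\}$. The set becomes
$$Y=\Big\{w:\sum_h\operatorname{dist}(w_h,O)\le i+\tfrac12\Big\}.$$
Where equality holds, some $w_h$ is not an integer. The corresponding summand is then locally affine with slope $\pm1$. Thus $Y$ is locally the region on one side of the graph of a continuous function, and it is a manifold with boundary.

Let $\Gamma$ be the $i$-skeleton of the cubical grid with vertex set $O^e$. Then $\Gamma\subseteq Y$. Consider the $(i+1)$-cubes of the grid parallel to the first $i+1$ axes. There are at least $(K/2-1)^e$ of them. They lie in disjoint parallel copies of $\mathbb R^{i+1}$, so no nonzero combination of them is a cycle. Their boundaries are therefore linearly independent. Since $\dim\Gamma=i$, these boundaries are independent in $\widetilde H_i(\Gamma)$.

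It remains to show that $\widetilde H_i(\Gamma)\to\widetilde H_i(Y)$ is injective. Put $\eta=1/(4e)$. Define a continuous map $\phi\colon\mathbb R\to[1,K-1]$ as follows. At distance at least $\eta$ from $\{2,4,\dots,K-2\}$, it rounds to the nearest point of $O$. On the remaining intervals it interpolates linearly.

A point of $Y$ has at most $i$ coordinates in these remaining intervals, because $(i+1)(1-\eta)>i+\frac12$. Applying $\phi$ to every coordinate therefore maps $Y$ into $\Gamma$. This map sends each closed cube of $\Gamma$ into itself, so its restriction to $\Gamma$ is homotopic to the identity. Injectivity follows. ∎

### B.3 Proof of Lemma 7

For $y<0$ we have $G>0$, since zigzags are nonnegative. For $y\ge0$, Lemma 5 gives
$$G(z,y)=\sum_hZ_K(z_h,y)-(j-\tfrac12)y.$$
At $y=0$ this is $K\|z\|_1$. With $Y=Y_{d-1,j-1,K}$, it follows that
$$X_G=\{0\}\cup\{(yu,y):y>0,\ u\in Y\}.$$
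This cone is contractible, and $X_G\setminus\{0\}\cong Y\times(0,\infty)$. Hence $H_j(X_G,X_G\setminus\{0\})\cong\widetilde H_{j-1}(Y)$, and Lemma 6 gives the bound at the origin. Elsewhere $X_G$ is a $d$-manifold with boundary, whose local homology vanishes in degrees below $d$. ∎

### B.4 Proof of Lemma 8

Put $R=\lceil Q/m\rceil\le Q$. By (2), the coordinates of $\zeta_m(z/m,y)$ are linear combinations of $y$ and of absolute values $|\lambda(z,y)|$. Here $\lambda$ ranges over the linear forms $y$ and $z_h-ay$, with $h\in[d-1]$ and $a\in[m-1]$.

The values of each such $\lambda$ on $\Lambda$ lie in a set $V_\lambda$ of at most $Q+m(R-1)\le2Q$ consecutive integers. Replace $|\lambda|$ by $\operatorname{dist}(\lambda,V_\lambda)$. For $p\in\Lambda$ and small $x$,
$$\operatorname{dist}(\lambda(p+x),V_\lambda)=|\lambda(x)|.$$
Replace the term $y$ by a continuous piecewise linear function of $y$ that equals $y-v$ on $[v-\frac14,v+\frac14]$ for every $v\in[R]$ and has at most $2R$ breakpoints. The resulting map $\Psi$ has the required behaviour near $\Lambda$.

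A univariate continuous piecewise linear function with at most $b\ge1$ breakpoints needs at most $b+1$ neurons. Each replacement therefore needs at most $4Q$ neurons. There are $(d-1)(m-1)+2\le dm$ replacements. ∎

### B.5 Proof of Theorem 9

*Parameters.* Let $k'=8(4d)^Lk\le M$, and choose $\ell\in[L]$ with $s_\ell\le k'\le s_{\ell-1}$. Put $n=n_\ell$, $P=n_1\cdots n_{\ell-1}$ and $r=k'/s_\ell\in[1,n]$. Define
$$m_i=2\Big\lfloor\frac{n_i}{4d}\Big\rfloor\quad(i\ne\ell),\qquad m=2\Big\lceil\frac r{16d}\Big\rceil,\qquad Q=\Big\lfloor\frac n{4dm}\Big\rfloor.$$
Then $n_i/(4d)\le m_i\le n_i/(2d)$ and $r/(8d)\le m\le3r$. Moreover, $4dm\le r/2+8d\le n$. Hence $Q\ge1$ and $Q\ge n/(24dr)$.

*The network.* Let $h$ apply $Z_{m_1},\dots,Z_{m_{\ell-1}}$ in turn to every coordinate, and then multiply by $Q+1$. With $\Psi$ from Lemma 8, set
$$F=g_j\circ\zeta_{m_L}\circ\dots\circ\zeta_{m_{\ell+1}}\circ\Psi\circ h.$$
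Lemmas 5 and 8 show that $F\in\mathcal F_A$.

Since $\Lambda\subset(0,Q+1)^d$, every point of $\Lambda$ has $(m_1\cdots m_{\ell-1})^d$ preimages at which $h$ is locally an affine isomorphism. Near each preimage, after an affine change of coordinates, $F$ is the function $G$ of Lemma 7 near the origin, with
$$K=m\,m_{\ell+1}\cdots m_L\ge\frac r{8d}\cdot\frac{s_\ell}{(4d)^{L-1}}=4k.$$
As $K/2-1\ge k$, each preimage is an isolated point of $\{x\in X_F:\beta_j(X_F,x)\ge k^{d-1}\}$.

*The count.* Using $\lceil Q/m\rceil\gtrsim\max\{1,n/r^2\}$ and (1), we obtain
$$\nu_j(F,k^{d-1})\ge\frac{P^d}{(4d)^{dL}}\,Q^{d-1}\Big\lceil\frac Qm\Big\rceil\ge C^{-L}\Phi_A(k').$$
Finally, $\Phi_A(k')\ge(k/k')^{d+1}\Phi_A(k)$. ∎

## Appendix C. Rich Vertices

### C.1 Proof of Lemma 10

Given a chain at $v$, put $E_0=\mathbb R^d$. For each $i\in[d]$, choose a hyperplane $H_i$ that contains $E_i$ but not $E_{i-1}$. The hyperplane $H$ is a valid choice for exactly one $i$, and we use it there. Then $E_i=H_1\cap\dots\cap H_i$, so the chain is determined by an ordered basis containing $H$.

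There are at most $\mu(v)^{d-1}$ bases at $v$ containing $H$. Over all vertices, there are at most $n^{d-1}$ bases containing $H$ and at most $n^d$ bases in total. ∎

### C.2 Proof of Lemma 11

We may assume $\kappa\ge1$. For $a=1$, the sum is $n$ if $\kappa=1$ and is $0$ otherwise.

Let $a\ge2$. Intersect the arrangement with a generic $a$-dimensional affine subspace. This preserves the ranks, inclusions and multiplicities of all flats of rank at most $a$. Spread flats of rank $a$ become vertices in the set $V$ of Theorem 18.

For $1\le r\le\sqrt n$, Theorem 18(1) shows that $\lesssim n^a/r^{a+1}$ vertices of $V$ have $r\le\mu(v)<2r$. They contribute $\lesssim n^a/r^2$ to the sum. Adding over $r=2^i\kappa\le\sqrt n$ bounds the contribution of all vertices with $\kappa\le\mu(v)<\sqrt n$ by $Cn^a/\kappa^2$.

Let $V'=\{v\in V:\mu(v)\ge\sqrt n\}$. Theorem 18(1) gives $|V'|\lesssim n^{(a-1)/2}$. The flats of rank $a-1$ are now lines, and there are at most $n^{a-1}$ of them. A line with $p$ points of $V'$ accounts for $p\le1+p(p-1)$ incidences, and two points lie on at most one line. The total number of incidences is therefore at most $n^{a-1}+|V'|^2$. By Theorem 18(2),
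$$\sum_{v\in V'}\mu(v)^{a-1}\lesssim n^{a-1}+|V'|^2\lesssim n^{a-1}.\qquad∎$$

### C.3 Proof of Proposition 12

Given a vertex $v$, start with $E=\{v\}$. While $E$ is not spread, replace it by a flat $E'\supsetneq E$ with $\mu(E')>\alpha\mu(E)$. The rank drops at each step, and flats of rank one are spread. We end at a spread flat $E=E(v)\ni v$ with $\mu(E)\ge\alpha^d\mu(v)$. Let $a$ be its rank.

Let $u(E,v)$ be the number of sets of $d-a$ hyperplanes whose common intersection with $E$ is $\{v\}$. For fixed $E$, we have $\sum_vu(E,v)\le n^{d-a}$.

Fix a hyperplane $H\supseteq E$. Every basis at $v$ includes $d-a$ hyperplanes that cut $E$ down to $\{v\}$. None of these contains $E$, so none is $H$. A basis containing $H$ thus consists of $H$, such a set, and $a-1$ further hyperplanes through $v$. By Lemma 10,
$$c(v)\le d!\,u(E,v)\,\mu(v)^{a-1}\lesssim u(E,v)\,\mu(E)^{a-1}.$$
Now group the vertices with $\mu(v)\ge\kappa$ by $E(v)$, and apply Lemma 11 with threshold $\alpha^d\kappa$:
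$$\sum_{\mu(v)\ge\kappa}c(v)\lesssim\sum_{a=1}^dn^{d-a}\Big(\frac{n^a}{\kappa^2}+n^{a-1}\Big)\lesssim\frac{n^d}{\kappa^2}+n^{d-1}.\qquad∎$$

## Appendix D. Upper Bound

### D.1 Proof of Lemma 13

Add the $d+1$ facet hyperplanes of $\Delta$ to $\mathcal H$. The resulting $\lesssim n$ hyperplanes cut $\Delta$ into a polytopal complex.

In order of increasing dimension, choose a point $p_\sigma$ in the relative interior of each face $\sigma$. If $\dim\sigma=i\ge1$, choose $p_\sigma$ outside every affine subspace spanned by one point of $S$ and at most $i-1$ previously chosen points. This is possible because these finitely many subspaces have dimension less than $i$.

Each flag $\sigma_0\subset\dots\subset\sigma_d$ of faces, with $\dim\sigma_i=i$, gives a simplex $\operatorname{conv}(p_{\sigma_0},\dots,p_{\sigma_d})$. These simplices form a derived subdivision of the complex, and their interiors avoid $\mathcal H$.

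The affine hulls of $\sigma_{d-1},\dots,\sigma_0$ form a chain at the vertex $\sigma_0$. Given $\sigma_{i-1}$ and the affine hull of $\sigma_i$, there are at most two choices for $\sigma_i$. Hence at most $2^dc(v)$ flags start at a vertex $v$, and Lemma 10 gives part 1.

Let $x$ lie in the relative interior of an $i$-dimensional face $\sigma$. The simplex of a flag contains $x$ only if $\sigma_i=\sigma$ and $x\in\operatorname{conv}(p_{\sigma_0},\dots,p_{\sigma_i})$. If $x\in\partial\Delta$, then $\sigma_0$ lies on a facet hyperplane of $\Delta$. Lemma 10 now gives part 2.

Suppose that $x\in S$. By the choice of $p_\sigma$, the point $x$ lies in the relative interior of a unique $i$-simplex of the subdivision of $\sigma$. So all simplices containing $x$ have flags that start at the same vertex $v(x)$. We distinguish three kinds of points of $S\cap\Delta$.

- The simplices containing a point on $\partial\Delta$ are counted by part 2.
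- The simplices containing an interior point with $\mu(v(x))\ge\kappa$ number $\lesssim n^d/\kappa^2+n^{d-1}$ in total, by Proposition 12.
- Each remaining interior point lies in at most $2^dc(v(x))\lesssim\kappa^{d-1}$ simplices.

Adding these bounds gives part 3. ∎

### D.2 Proof of Theorem 14

Let $F\in\mathcal F_A$. By Lemma 17, the set $\{x\in X_F:\beta_j(X_F,x)\ge k^{d-1}\}$ is a union of open cells. Choose one point from each of its $N=\nu_j(F,k^{d-1})$ components, and call the resulting set $S$. These points lie in distinct open cells.

If $k\le M$, choose $\ell\in[L]$ with $s_\ell\le k\le s_{\ell-1}$. Otherwise, let $\ell=1$. Put $P=n_1\cdots n_{\ell-1}$, $n=n_\ell$ and $r=k/s_\ell$.

*Step 1: the dissections.* Treat the output neuron as layer $L+1$, of width $n_{L+1}=1$. Let $\mathcal T_0$ consist of one simplex with $S$ in its interior.

Suppose the preactivations of layer $i$ are affine on each simplex of $\mathcal T_{i-1}$. On such a simplex, the nonconstant ones define at most $n_i$ hyperplanes. Apply Lemma 13 to each simplex to obtain $\mathcal T_i$. All neurons up to layer $i$ then have constant sign on the interior of each new simplex, so the construction can continue until $\mathcal T_{L+1}$.

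For $i=\ell$ we add one operation before continuing. While some simplex of $\mathcal T_\ell$ has a point of $S$ in its interior, replace it by the $d+1$ cones from that point over its facets. Each point is used at most once. The number of simplices meeting $S$ therefore grows by at most $dN$.

Let $I_i$ be the number of simplices of $\mathcal T_i$ that meet $S$.

*Step 2: a lower bound on $I_{L+1}$.* A simplex of $\mathcal T_{L+1}$ lies in one closed cell of the network. The relative interior of each face of the simplex lies in the relative interior of a single face of that cell. Hence the simplex meets at most $2^{d+1}$ open cells. In particular, it contains at most $2^{d+1}$ points of $S$.

The simplices containing a point $x\in S$ cover a neighbourhood of $x$. By Lemma 17, together they meet at least $k^{d-1}$ open cells, so there are at least $2^{-d-1}k^{d-1}$ of them. Double counting gives
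$$I_{L+1}\ge4^{-d-1}Nk^{d-1}.\tag{3}$$

*Step 3: an upper bound on $I_{L+1}$.* Lemma 13(1) gives $|\mathcal T_{\ell-1}|\le C^{\ell-1}P^d$. The numbers $N_\Delta$ for $\Delta\in\mathcal T_{\ell-1}$ sum to at most $N$. For every $\kappa\ge1$, Lemma 13(3) therefore gives
$$I_\ell\le C^\ell P^d\Big(\frac{n^d}{\kappa^2}+n^{d-1}\Big)+CN\kappa^{d-1}.$$
The last term absorbs the $dN$ additional simplices.

From layer $\ell$ onwards, no point of $S$ is interior to a simplex. For $i>\ell$, a simplex of $\mathcal T_i$ that meets $S$ thus meets the boundary of its parent, and the parent meets $S$. Lemma 13(2) gives $I_i\le Cn_i^{d-1}I_{i-1}$.

Combine these bounds with (3) and divide by $s_\ell^{d-1}$. For some $D=C^L\ge1$ and all $\kappa\ge1$, we get
$$Nr^{d-1}\le D\Big(P^d\Big(\frac{n^d}{\kappa^2}+n^{d-1}\Big)+N\kappa^{d-1}\Big).\tag{4}$$

*Step 4: the case $r\ge2D$.* Take $\kappa=r/(2D)$. Then $D\kappa^{d-1}\le r^{d-1}/2$, and (4) yields
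$$N\le8D^3P^d\Big(\frac{n^d}{r^{d+1}}+\frac{n^{d-1}}{r^{d-1}}\Big).\tag{5}$$

*Step 5: the case $1\le r<2D$.* Here it suffices to prove $N\le C^L(Pn)^d$, which gives (5) with a larger constant. We show the general estimate
$$N\le C^L(M/k)^d\qquad\text{for all }k\ge1.\tag{6}$$

First, (4) was derived without any restriction on $\ell$, so it holds for every $\ell\in[L]$, with $P,n,r$ defined accordingly. Second, running Steps 1 and 2 without the additional operation gives
$$N\le4^{d+1}|\mathcal T_{L+1}|\le C^LM^d.$$
This proves (6) if $k<2D$.

If $2D\le k\le2DM$, choose $\ell'\in[L]$ with $s_{\ell'}\le k/(2D)\le s_{\ell'-1}$. The corresponding parameters $P',n',r'$ satisfy $2D\le r'\le2Dn'$. Step 4 applies to $\ell'$, and both terms in the bracket of (5) are at most $2D(n'/r')^d$. Since $P'n'/r'=M/k$, this proves (6).

If $k>2DM$, Step 4 applies with $\ell=1$ and gives $N\le C^L(M/k)^{d-1}$. As $N$ is a nonnegative integer, $N\le N^2\le C^{2L}(M/k)^d$. This completes the proof of (6).

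*Step 6: conclusion.* In both cases, (5) holds with $C^L$ in place of $8D^3$. If $k\le M$, then (1) gives $N\le C^L\Phi_A(k)$. If $k>M$, then $P=1$ and $r>n$, so $N\le C^L(M/k)^{d-1}$. Since $3(d-1)\ge d+1$,
$$N\le N^3\le C^{3L}(M/k)^{d+1}=C^{3L}\Phi_A(k).\qquad∎$$

## Appendix E. Consequences

### E.1 Proofs of Corollaries 2–4

Corollary 2 combines Theorems 9 and 14.

For Corollary 3, put $\lambda=8(4d)^L$. If $M_A<\lambda$, then $\delta_B(s)\le s<\lambda$ and $M_B/M_A>1/\lambda$, so the inequality holds.

Otherwise let $k=\max\{1,s/\lambda\}$. Then $k\le M_A/\lambda$, $\delta_A(k)\le\lambda$ and $\delta_B(s)\le\lambda\delta_B(k)$. Simulation and the two theorems give
$$C^{-L}\Phi_A(k)\le\nu_1(A,k^{d-1})\le\nu_1(B,k^{d-1})\le C^L\Phi_B(k).$$
Rearranging proves the inequality.

For the second assertion, $M_{B_n}/M_{A_n}=n^{o(1)}$. Taking logarithms shows that every tail sum of $\mathbf a$ is a tail sum of $\mathbf b$. This is the stated block condition.

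For Corollary 4, let $B$ be the architecture of width $w$. We may assume $w\le n^{2L'}$, since the claimed exponent is at most $2L'$. Some tail product $s\in\{1,n,\dots,n^{L'}\}$ is then within a factor $\sqrt n$ of $\sqrt w$. Since $\delta_B(\sqrt w)=\sqrt w$, Corollary 3 gives
$$\sqrt{w/n}\le\delta_B(s)\le C^{L'}w^{dL}/n^{dL'}.$$
Solving for $w$ proves the claim. ∎

### E.2 Proof of Proposition 15

For the lower bound, let $K=\prod_i2\lfloor n_i/(4d)\rfloor$, so that $K\ge\max\{4,M/(4d)^L\}$. By Lemma 5, the function $F(x)=\sum_hZ_K(x_h)-j-\frac12$ belongs to $\mathcal F_A$. Lemma 6 gives $\beta_j(X_F)\ge(K/4)^d$.

For the upper bound, run Step 1 of Appendix D.2 with $S=\emptyset$ on any simplex $\Delta$. It produces at most $C^LM^d$ simplices, each of which meets at most $2^{d+1}$ open cells. Hence $X_F\cap\Delta$ is a polytopal complex with at most $C^LM^d$ cells. Any finite family of independent homology classes of $X_F$ is supported, and independent, in $X_F\cap\Delta$ for a large enough $\Delta$. ∎

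### E.3 Proof of Proposition 16

Let the first hidden layer compute $(z,y)=(4Z_n(x_1)-1,\ 4Z_n(x_2)-1)$. It maps each of the $n^2$ grid squares of $[0,1]^2$ affinely onto $[-1,3]^2$, and it maps all points outside $[0,1]^2$ outside that square. By (2), a second hidden layer of width $O(n)$ computes
$$Z_{2n}(z,y)-y/2+\max\{0,y-1\}.$$
The decision region of this function is the union of the $n$ convex quadrilaterals
$$|2nz-ay|\le y/2-\max\{0,y-1\},\qquad a=1,3,\dots,2n-1.$$
They lie in $[0,2]^2$ and meet pairwise only at the origin. The decision region of the composition therefore consists of $n^2$ disjoint flowers with $n$ petals, and $\nu_1(F,n-1)=n^2$.

If one hidden layer of width $w$ gives a homeomorphic decision region, Theorem 14 yields $n^2\lesssim w^2/n^3+w/n$. Hence $w\gtrsim n^{5/2}$. ∎
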